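# Large deviations of the bipartition-averaged Rényi entropy in the steady state of the half-filled Quantum Symmetric Simple Exclusion Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Rényi-$q$ entanglement entropy averaged over all bipartitions of a chain of $L$ sites, in the steady state of the Quantum Symmetric Simple Exclusion Process. At half filling and for every integer $q\ge2$, we prove that its deviations of order one from the volume law obey a large-deviation principle with speed $L$, and we determine the rate function. This function is not convex and has infinitely many first-order transitions. Low entanglement is produced by enhanced density fluctuations. High entanglement is produced first by suppressing them, and then by forming dimers: disjoint pairs of sites whose coherence is of order one. Every number $n\ge0$ of dimers occurs as a phase.

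## I. Introduction

Noise turns the entanglement of a many-body state into a random variable, and solvable models let us ask how far one realization can stray from the mean. The Quantum Symmetric Simple Exclusion Process (Q-SSEP) of Bauer, Bernard and Jin [1,2] is such a model. Its free fermions have Brownian hopping amplitudes, which drive a product state to a uniformly random Slater determinant.

For one fixed subsystem, the entanglement of random Gaussian states is well understood. Its mean was obtained in Refs. [3–5], and concentration bounds in Ref. [6]. Bernard and Piroli [7] computed its large-deviation function for integer Rényi indices using a Coulomb gas. For $q=2$ and half of a half-filled chain, they found a Gaussian phase bounded by two third-order transitions. Recent work addresses the time evolution [8].

A single realization has $2^L$ subsystems, however, and making one of them atypical says little about the others. *How likely is the state to be atypically entangled on average over all its bipartitions, and what does it look like when this happens?*

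Such averages are a standard measure of multipartite entanglement, and their statistics have been studied for random states of qubits [9]. For free fermions, related averages appear in work on eigenstates [4,10] and on random subframes of tight frames [11,12], which gives typical values and moment bounds. To our knowledge, their large deviations have not been computed. The Coulomb gas does not apply, since the average depends on exponentially many spectra.

We answer the question at half filling, for integer $q\ge2$ and deviations of order one. For a single subsystem, such deviations are typical. For the average, they have probability $e^{-LJ}$, where $J$ solves a minimization over two real numbers and one integer. The integer counts dimers, and its jumps produce infinitely many corners in $J$.

Large deviations carried by a few degrees of freedom are known for Schmidt eigenvalues [13] and for Wigner matrices without Gaussian tails [14]. The idea of writing a rare sample as a typical one plus a bounded perturbation comes from Ref. [15].

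Sec. II sets up the model and states the result. Sec. III reduces the problem to an optimization over finite matrices, which is solved in Sec. IV. Sec. V lists what remains open.

## II. The model

On a ring with an even number $L$ of sites, the Q-SSEP is generated by
$$dH_t=\sum_{j=1}^L\big(c_{j+1}^\dagger c_j\,dW_t^j+{\rm h.c.}\big),$$
with independent complex Brownian motions $W^j$. We start with $L/2$ occupied sites. The state remains Gaussian and is described by $\Gamma_{ij}=2\langle\Psi|c_i^\dagger c_j|\Psi\rangle-\delta_{ij}$. Its stationary law is [2]
$$\Gamma=V^\dagger\,{\rm diag}(1_{L/2},-1_{L/2})\,V,\qquad V\text{ Haar distributed in }U(L).$$
The symbols $\mathbb P$ and $\mathbb E$ refer to this law. For a matrix $B$, we write $B_T$ for a principal submatrix, $\|B\|$ for the operator norm, and $\|B\|_2,\|B\|_4$ for entrywise norms.

Fix an integer $q\ge2$. The entropy of a set of sites $A$ is [16]
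$$S_q(A)={\rm tr}f(\Gamma_A),\qquad f(x)=\frac1{1-q}\ln\frac{(1+x)^q+(1-x)^q}{2^q}.$$
Let $\sigma$ be the diagonal matrix equal to $1$ on $A$ and $-1$ elsewhere. Brackets $\langle\cdot\rangle$ denote the uniform average over all $2^L$ choices of $A$.

We have $(\sigma\Gamma+\Gamma\sigma)/2=\Gamma_A\oplus(-\Gamma_{A^c})$. Since $f$ is even and $S_q(A)=S_q(A^c)$, it follows that $S_q(A)=\frac12\sum f(\cos\theta)$, summed over the eigenvalues $e^{i\theta}$ of $\sigma\Gamma$.

The zeros of $(1+x)^q+(1-x)^q$ are $\pm i\tan\vartheta_j$, where $\vartheta_j=(2j-1)\pi/2q$ and $1\le j\le\lfloor q/2\rfloor$. Put
$$z_j=\frac{1-\sin\vartheta_j}{1+\sin\vartheta_j}\in(0,1),\qquad {\sum}'=\frac1{q-1}\sum_{j=1}^{\lfloor q/2\rfloor}.$$
Factorizing the polynomial and using $f(1)=0$ gives
$$f(\cos\theta)=\bar s_q-{\sum}'\ln|1+z_je^{2i\theta}|^2,\qquad \bar s_q=2{\sum}'\ln(1+z_j).$$
For $q=2$, $\bar s_q$ is the mean entropy density of Ref. [7]. Our random variable is therefore
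$$X_L:=\langle S_q(A)\rangle-\tfrac L2\bar s_q=g(\Gamma),$$
where, for a Hermitian matrix $K$ of any size with $\|K\|\le1$,
$$g(K)=-{\sum}'\big\langle\ln|\det(1+z_j(\sigma K)^2)|\big\rangle=\sum_{p\ge1}\beta_p\,\mu_{2p}(K).\tag{1}$$
Here $\beta_p={\sum}'(-z_j)^p/p$ and $\mu_m(K)=\langle{\rm tr}(\sigma K)^m\rangle$. Such alternating traces are also the basic objects of Ref. [12].

The answer involves the quantities
$$\alpha={\sum}'z_j,\qquad \bar y=-{\sum}'\frac{z_j}{1+z_j},\qquad \phi(r)=-{\sum}'\ln(1-z_j^2r^2),$$
$$\chi(u)=\tfrac12(u-1-\ln u),\qquad \psi(r)=-\ln(1-r).$$

**Theorem.** Let $q\ge2$ be an integer, and let $L\to\infty$ at half filling.

(i) $X_L$ satisfies a large-deviation principle with speed $L$ and rate function
$$J(y)=\min\big\{\chi(u)+n\psi(r)\;:\;\bar y+\alpha(1-u)+n\phi(r)=y\big\}.\tag{2}$$
The minimum is over $u>0$, integers $n\ge0$ and $r\in(0,1)$, with $r$ ignored when $n=0$. The function $J$ is continuous and has compact level sets.

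(ii) The ratio $\psi/\phi$ attains its minimum $\kappa$ at a unique $r_*\in(0,1)$. Set
$$u_*=\frac1{1+2\alpha\kappa},\qquad y_n=\bar y+\alpha(1-u_*)+n\phi(r_*).$$
For $y\le y_0$, we have $J(y)=\chi(1-(y-\bar y)/\alpha)$. For each $n\ge0$, all minimizers in a neighborhood of $y_n$ have that value of $n$. Each interval $(y_n,y_{n+1})$ contains a point where $J$ is not differentiable, and $J$ is not convex.

(iii) The minimizer $(u,n,r)$ is unique for all but countably many $y$. Fix a point of uniqueness and $\varepsilon>0$, and condition on $|X_L-y|<\delta$, with $\delta>0$ small enough. With probability tending to one:

- there are $n$ disjoint pairs $\{i,j\}$ with $\big||\Gamma_{ij}|^2-r\big|\le\varepsilon$;
- all other entries of $\Gamma$ have modulus at most $\varepsilon$;
- $|\sum_i\Gamma_{ii}^2-u|\le\varepsilon$.

The expression for $S_q(A)$ is symmetric in $\sigma$ and $\Gamma$. Hence (i) and (ii) also describe the half-chain Rényi entropy averaged over all eigenstates of a quadratic Hamiltonian with GUE hopping, the model of Refs. [3,4].

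## III. The decoupling approach

The first terms of (1) suggest the mechanism. The term $p=1$ is $-\alpha\sum_i\Gamma_{ii}^2$, a sum of $L$ nearly Gaussian squares. The term $p=2$ contains $\sum_{ij}|\Gamma_{ij}|^4$ (compare Ref. [11]), which a few large entries can raise. We show that these are the only deformations that matter at speed $L$, and that their costs add.

We use two standard facts.

**(P1)** For $|T|=k\le L/2$, the matrix $\Gamma_T$ belongs to the Jacobi ensemble [17]. Its density on $\{\|K\|<1\}$ is proportional to $e^{-(L-2k)I(K)}$, where
$$I(K)=-\tfrac12\ln\det(1-K^2).$$
For fixed $k$, it follows that $\sqrt L\,\Gamma_T$ converges, with all moments, to a GUE matrix $H$ with entries of variance one. Also, for any neighborhood $\mathcal K$ of a matrix $K_0$,
$$\mathbb P[I(\Gamma_T)\ge\lambda]\le e^{-L\lambda+o(L)},\qquad \mathbb P[\Gamma_T\in\mathcal K]\ge e^{-LI(K_0)-o(L)}.\tag{3}$$

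**(P2)** A real function of $\Gamma$ that is 1-Lipschitz for $\|\cdot\|_2$ differs from its median by more than $\rho$ with probability at most $Ce^{-c_0L\rho^2}$, for absolute constants $C,c_0$ [18]. In particular, its variance is $O(1/L)$.

### A. Typical states

Expanding the moments of the signs in cumulants gives
$$\mu_{2p}(B)=\sum_\pi\omega_\pi Z_\pi(B).$$
Here $\pi$ partitions the corners of an oriented $2p$-gon into blocks of even size. The weight $\omega_\pi$ is independent of $L$ and equals $1$ for pairings. Identifying the corners in each block gives a connected directed graph whose degrees are multiples of 4, with loops counted twice. Then $Z_\pi(B)$ is the sum of $\prod_{a\to b}B_{i_ai_b}$ over all assignments of sites to its vertices.

For any graph with degrees at least 4, carrying a matrix $B^e$ on each edge $e=(a\to b)$,
$$\sum_i\prod_e|B^e_{i_ai_b}|\le\prod_{\text{non-loops}}\|B^e\|_4\prod_{\text{loops}}\|{\rm diag}\,B^e\|_2.\tag{4}$$
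This is a form of Finner's inequality [19]. It follows by applying Hölder's inequality one vertex at a time, since the reciprocal exponents at each vertex add up to at least one.

Write $Q_{ij}=|\Gamma_{ij}|^2$, and let $\Pi$ be the projection on constant vectors.

**Lemma 1.** There are $\delta_L\to0$ and closed sets $\mathcal T_L$, of probability at least $1/2$ for large $L$, such that every $\Gamma^0\in\mathcal T_L$ satisfies:

(a) $\max|\Gamma^0_{ij}|\le\delta_L$, $\|Q^0-\Pi\|\le\delta_L$, $\|\Gamma^0\|_4\le2$ and $\|{\rm diag}\,\Gamma^0\|_2\le2$.

(b) Its off-diagonal part obeys $|\mu_{2p}(\Gamma^0_{\rm off})-p|\le\delta_L$ for $2\le p\le1/\delta_L$.

(c) If $\|\Gamma-\Gamma^0\|_2\le\rho$, then $|\mu_m(\Gamma)|\le C(1+\rho^2)m^6$ for all $m$.

*Proof.* For (b), write $Z_\pi(\Gamma_{\rm off})$ as $L^{-p}$ times a sum of products of entries of $\sqrt L\,\Gamma$. By (P1), partitions with fewer than $p$ blocks and assignments with a repeated site contribute $O(1/L)$. Graphs with loops contribute zero. For a pairing without loops, (P1) with $k=2p$ gives the first two moments of $Z_\pi$, and shows that $Z_\pi\to\mathbb E\prod_{a\to b}H_{ab}$ in mean square.

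By Wick's theorem, this limit counts orientable gluings of the sides of the polygon in which identified corners lie in the same block of $\pi$. Each vertex of the glued surface contains at most two corners, so there are at least $p$ vertices. By Euler's formula, the gluing is then a plane tree with $p+1$ vertices. Its degrees are at most 2, so it is a path. There are $p$ such gluings, one for each fold of the polygon along a main diagonal. Each determines $\pi$, with the two ends paired, and this $\pi$ has no loop when $p\ge2$. Thus $\mu_{2p}(\Gamma_{\rm off})\to p$ in probability.

For (a), the same second-moment argument gives $\|\Gamma\|_4^4\to2$ and $\sum\Gamma_{ii}^2\to1$. By (P1), we also have $\mathbb E\sum|\Gamma_{ij}|^6\to0$ and $\mathbb E\,{\rm tr}\,Q^4\to1$. Since $Q$ is symmetric and doubly stochastic, ${\rm tr}(Q-\Pi)^4={\rm tr}\,Q^4-1$. So (a) and (b) hold with probability tending to one if $\delta_L\to0$ slowly enough.

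For (c), set $P_a(\sigma)=\Gamma(\sigma\Gamma)^{a-1}$ and $\nu_a^2=\sum_i\langle(P_a)_{ii}^2\rangle$. Let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed. Then
$$\mu_m(\Gamma)=\tfrac12\sum_i\big\langle\sigma_i[P_m(\sigma)-P_m(\sigma^i)]_{ii}\big\rangle=\sum_{a=1}^{m-1}\sum_i\big\langle P_a(\sigma)_{ii}P_{m-a}(\sigma^i)_{ii}\big\rangle,$$
by telescoping. Hence
$$|\mu_m(\Gamma)|\le\sum_{a<m}\nu_a(\Gamma)^2.\tag{5}$$

We estimate $x_a=\mathbb E\nu_a^2$. For fixed $\sigma$, (P2) gives $\sum_i{\rm Var}(P_a)_{ii}\le Ca^2$. The means $\mathbb E(P_a)_{ii}$ are constant on $A$ and on $A^c$, with sums $\frac12\mathbb E\,{\rm tr}(P_a\pm\sigma P_a)$. Since $P_a$ is conjugate to $\Gamma$ or to $\sigma$, we have $|{\rm tr}P_a|\le|{\rm tr}\,\sigma|$. Therefore
$$\sum_i[\mathbb E(P_a)_{ii}]^2\le\frac CL\Big(({\rm tr}\,\sigma)^2+[\mathbb E\,{\rm tr}(\sigma\Gamma)^a]^2\Big).$$
When $|{\rm tr}\,\sigma|>L/2$, this holds simply because the left side is at most $L$.

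Reversing one sign changes $\mathbb E\,{\rm tr}(\sigma\Gamma)^a$ by at most $2a$, so its variance over $\sigma$ is at most $a^2L$. Its mean over $\sigma$ is controlled by (5). We obtain
$$x_a\le C_1a^2+\frac{C_1}L\Big(\sum_{b<a}x_b\Big)^2.$$
By induction, $x_a\le2C_1a^2$ as long as $C_1^2a^4\le L$. For larger $a$, we have $x_a\le L\le C_1^2a^4$. Markov's inequality now gives $\sum_aa^{-6}\nu_a^2\le C$ with probability at least $3/4$. We include this condition in $\mathcal T_L$. Since $\nu_a$ is $a$-Lipschitz, (5) implies (c). ∎

### B. Separating the large entries

For $0<\eta\le1$, let $\Omega(\rho,\eta,T)$ be the set of states
$$\Gamma=\Gamma^0+E,\qquad\Gamma^0\in\mathcal T_L,\qquad\|E\|_2\le\rho,$$
whose entries outside $T\times T$ have modulus at most $\eta$. Below, $o(1)$ refers to $L\to\infty$ at fixed $\rho,\eta,|T|$, uniformly on this set. Constants in $O(\cdot)$ may depend on $\rho$, but not on $\eta$, $|T|$ or $L$.

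Let $d$ be the diagonal of $\Gamma$ with its entries in $T$ set to zero. Put $D={\rm diag}(d)$ and $U_T=\|d\|_2^2$. On $\Omega(\rho,\eta,T)$,
$$\|d\|_2\le2+\rho,\qquad\|Qd\|_2\le\rho^2\eta+o(1).\tag{6}$$
For the second bound, ${\rm tr}\,\Gamma=0$ gives $|\sum d_i|\le|T|$, so $\|Q^0d\|_2=o(1)$ by Lemma 1(a). One then uses $|Q_{ij}-Q^0_{ij}|\le2\delta_L|E_{ij}|+|E_{ij}|^2$.

Define
$$Y(u,K)=\bar y+\alpha(1-u)+g(K).$$

**Lemma 2.** Given $\rho,\varepsilon>0$, the following holds for all sufficiently small $\eta$. For fixed $|T|$ and large $L$, we have $|X_L-Y(U_T,\Gamma_T)|\le\varepsilon$ on $\Omega(\rho,\eta,T)$.

*Proof.* Let $K$ be $\Gamma_T$ padded with zeros. Let $B^0$ be $\Gamma^0_{\rm off}$ with the rows and columns in $T$ set to zero. Fix $p\ge2$ and a graph $\pi$.

First replace $\Gamma$ by $K$ on the loops, one at a time. Each error term has a loop carrying $D$. If its vertex has degree at least 8, bound $|d_i|\le\eta$, delete the loop and apply (4).

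If the vertex has degree 4, it has one incoming and one outgoing non-loop edge, because $p\ge2$. Summing over its index produces a single edge carrying $\Gamma D\Gamma$, which may be a loop. This matrix has entries at most $\eta$ and 2-norm $\|d\|_2$. So its 4-norm is $O(\sqrt\eta)$, while its diagonal is $Qd$. By (4) and (6), the error is $O(\sqrt\eta)+o(1)$ in all cases.

Next replace $\Gamma$ by $K+B^0$ on the other edges. Outside $T\times T$, the entries of $E$ are at most $\eta+\delta_L$. Also $\|\Gamma^0-B^0\|_4^4\le\delta_L^2(4+2|T|)$. Thus $\|\Gamma-K-B^0\|_4\le\sqrt{\rho\eta}+o(1)$, and (4) applies again.

The matrices $K$ and $B^0$ live on disjoint sets of sites, so their contributions add. By (4) and Lemma 1(b), $\mu_{2p}(B^0)=p+o(1)$. Consequently, for each fixed $p\ge2$,
$$\mu_{2p}(\Gamma)=\mu_{2p}(K)+p+O(\sqrt\eta)+o(1).$$
For $p=1$, we have exactly $\mu_2(\Gamma)=\mu_2(K)+U_T$.

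Insert these relations in (1), using $\beta_1=-\alpha$ and $\sum_pp\beta_p=\bar y$. The tails of the series are uniformly small, because $\beta_p$ decays exponentially, Lemma 1(c) bounds $\mu_{2p}(\Gamma)$, and $|\mu_{2p}(K)|\le\|K\|_2^2\le\rho^2+o(1)$. ∎

### C. The cost of density fluctuations

To find the cost of $U_T$, we dilate the diagonal with a double-bracket flow of Brockett type [20]. Let $\gamma$ be $\Gamma_{T^c}$ padded with zeros, and let $\Phi_t$ be the flow of
$$\dot\Gamma=\tfrac12[\Gamma,[\gamma,D]].$$
It acts by unitary conjugations supported on $T^c$, so it preserves $\Gamma_T$. Put
$$\chi_t(u)=t-\tfrac u2(e^{2t}-1),$$
which is the tangent line to $\chi$ at $u=e^{-2t}$.

**Lemma 3.** The flow maps $\Omega(\rho,\eta,T)$ into $\Omega((\rho+2)e^{2|t|},\eta e^{2|t|},T)$. On the first set, uniformly for bounded $t$,
$$U_T\circ\Phi_t=e^{2t}U_T+O(\eta)+o(1),\qquad\tfrac1L\ln{\rm Jac}\,\Phi_t=\chi_t(U_T)+O(\eta)+o(1),$$
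where the Jacobian is taken with respect to $\mathbb P$.

*Proof.* The inclusion follows from $\|\dot\Gamma\|\le2\max|d_i|$, $\|\dot\Gamma\|_2\le2\|d\|_2$ and Gronwall's inequality. For $i\notin T$, we have $\dot d_i=\sum_{j\notin T}Q_{ij}(d_i-d_j)$. Hence
$$\dot U_T=2U_T-2\,d\cdot Qd-2\sum_{j\in T}\sum_iQ_{ij}d_i^2=2U_T+O(\eta)+o(1),$$
by (6) and $Q_{ij}\le2\delta_L^2+2|E_{ij}|^2$. This gives the first formula.

Let $\tau_a$ be an orthonormal basis of the anti-Hermitian matrices on $T^c$, and define vector fields by $\partial_a\Gamma=[\Gamma,\tau_a]$. Each preserves $\mathbb P$, and the flow is generated by $\frac14\sum_a(\partial_aU_T)\partial_a$. With $N=L-|T|$ and $i\notin T$,
$$\sum_a\partial_a^2d_i=-2Nd_i+2\,{\rm tr}\,\gamma,\qquad\sum_a(\partial_ad_i)^2=2\big[(\gamma^2)_{ii}-d_i^2\big].$$
The divergence is therefore
$$\tfrac14\sum_a\partial_a^2U_T={\rm tr}\,\gamma^2+({\rm tr}\,\gamma)^2-(N+1)U_T=L\,[1-U_T+o(1)].$$
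Integrating along the flow gives the second formula. ∎

Fix $\rho,\Lambda,\varepsilon>0$ and take $\eta$ small enough. For fixed $|T|$, large $L$, $0\le\lambda\le\Lambda$ and any Borel set $\mathcal K$, Lemma 3 implies
$$\mathbb P[\Omega(\rho,\eta,T),\ \Gamma_T\in\mathcal K,\ \chi(U_T)\ge\lambda]\le2e^{-L(\lambda-\varepsilon)}\,\mathbb P[\Gamma_T\in\mathcal K].\tag{7}$$
Indeed, split the event into $U_T\le u_-$ and $U_T\ge u_+$, where $\chi(u_\pm)=\lambda$. At times $-\frac12\ln u_\pm$, the flow maps the respective parts into $\{\Gamma_T\in\mathcal K\}$, with Jacobian at least $e^{L(\lambda-\varepsilon)}$.

### D. Large-deviation bounds

**Proposition 4.** (a) Let $\Lambda,\varepsilon>0$. For large $L$, outside an event of probability at most $e^{-L(\Lambda-\varepsilon)}$, there is a set $T$ such that the entries outside $T\times T$ are at most $\varepsilon$ and
$$|X_L-Y(U_T,\Gamma_T)|\le\varepsilon,\qquad\chi(U_T)+I(\Gamma_T)<\Lambda.$$

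(b) Let $u,\delta>0$, and let $K_0$ be a finite Hermitian matrix, possibly empty, with $\|K_0\|<1$. Then
$$\mathbb P\big[|X_L-Y(u,K_0)|<\delta\big]\ge e^{-L[\chi(u)+I(K_0)]-o(L)}.$$

*Proof.* (a) Choose $\rho$ with $c_0\rho^2>\Lambda$. Then choose $\eta\le\varepsilon$ small enough for Lemma 2 and (7). By (P2), we may assume that $\Gamma$ is within distance $\rho$ of $\mathcal T_L$. An entry larger than $\eta$ requires $|E_{ij}|>\eta/2$. Thus $\Gamma\in\Omega(\rho,\eta,T)$ for some $T$ with $|T|\le4\rho^2/\eta^2$, and there are polynomially many such sets.

If $\chi(U_T)+I(\Gamma_T)\ge\Lambda$, then $\chi(U_T)\ge\lambda$ and $I(\Gamma_T)\ge\Lambda-\lambda-\varepsilon$ for some multiple $\lambda\in[0,\Lambda]$ of $\varepsilon$. By (3) and (7), the total probability is at most $e^{-L(\Lambda-2\varepsilon)+o(L)}$. Now replace $\varepsilon$ by $\varepsilon/3$.

(b) Fix $T$ of the size of $K_0$, and $\rho$ with $c_0\rho^2>I(K_0)$. Take $\varepsilon$ small, and then $\eta$ small. Finally choose a neighborhood $\mathcal K$ of $K_0$ on which $|g-g(K_0)|\le\varepsilon$ and $I\ge I(K_0)-\eta^2/4$. Conditionally on $\Gamma_T\in\mathcal K$, three events have vanishing probability:

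1. $\Gamma$ is farther than $\rho$ from $\mathcal T_L$. This follows from (P2) and (3).
2. Some entry $(i,j)\notin T\times T$ exceeds $\eta$. Each term of $I(K)=\sum_p{\rm tr}K^{2p}/2p$ is nondecreasing when a principal submatrix is enlarged. The first term then gives $I(\Gamma_{T\cup\{i,j\}})\ge I(K_0)+\eta^2/4$, and (3) applies.
3. $\Gamma\in\Omega(\rho,\eta,T)$ and $|U_T-1|>\varepsilon$. This follows from (7), used with an error smaller than $\min\chi(1\pm\varepsilon)$.

The remaining part of $\{\Gamma_T\in\mathcal K\}$ has probability at least $e^{-LI(K_0)-o(L)}$. Apply $\Phi_t$ to it, with $t=\frac12\ln u$, so that $\chi_t(1)=-\chi(u)$. By Lemma 3, the image has probability at least $e^{-L[\chi(u)+I(K_0)+O(\varepsilon)]}$, and $U_T=u+O(\varepsilon)$ on it. By Lemma 2, $X_L=Y(u,K_0)+O(\varepsilon)$ there. Let $\varepsilon\to0$. ∎

## IV. The exact solution

It remains to minimize $\chi(u)+I(K)$ at fixed $Y(u,K)$, over matrices of all sizes. A *dimer* of strength $r$ is the matrix
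$$K=\begin{pmatrix}0&\sqrt r\\ \sqrt r&0\end{pmatrix}.$$
It satisfies $(\sigma K)^2=\sigma_1\sigma_2r$, so $I(K)=\psi(r)$ and $g(K)=\phi(r)$. Both functionals add over direct sums.

### A. Optimality of dimers

Let $K$ be Hermitian with $\|K\|<1$, and order its indices in any way. Write $K_<$ for the block preceding the index $i$, and $v_i$ for the part of column $i$ above the diagonal. Define
$$r_i=v_i^\dagger(1-K_<^2)^{-1}v_i,\qquad b_i=K_{ii}+v_i^\dagger K_<(1-K_<^2)^{-1}v_i.$$

**Lemma 5.** We have $0\le r_i<1$, and
$$I(K)\ge\sum_i\psi(r_i)+\tfrac12\sum_ib_i^2,\qquad-2\alpha I(K)\le g(K)\le\sum_i\phi(r_i).\tag{8}$$

*Proof.* The successive Schur complements of the positive matrices $1\mp K$ are $1-r_i\mp b_i$. Thus $r_i<1$ and $I(K)=-\frac12\sum_i\ln[(1-r_i)^2-b_i^2]$, which gives the first inequality.

The squared moduli of the eigenvalues of $\sigma K$ add up to at most $\|K\|_2^2\le2I(K)$. Together with (1), this gives the lower bound on $g$.

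For the upper bound, fix $z=z_j$ and note that
$$|\det(1+z(\sigma K)^2)|=|\det(\sigma+{\rm i}\sqrt zK)|^2=\prod_i|\sigma_i+\zeta_i|^2.$$
The Schur complements are given by
$$\zeta_i={\rm i}\sqrt zK_{ii}+z\,v_i^\dagger x,\qquad x=(\sigma_<+F)^{-1}v_i,\qquad F={\rm i}\sqrt zK_<.$$
Put $R=(1-zK_<^2)^{-1}$ and $v'=x-F\sigma_<x$. Since $v_i=\sigma_<x+Fx$, and $F$ is anti-Hermitian and commutes with $R$, direct expansion gives
$$x=R(v'+Fv_i),\qquad v_i^\dagger Rv_i-v'^\dagger Rv'=\|\sigma_<x\|_2^2-\|x\|_2^2=0.$$
By the Cauchy–Schwarz inequality,
$$|{\rm Re}\,\zeta_i|=z\,|{\rm Re}\,v_i^\dagger Rv'|\le z\,v_i^\dagger Rv_i\le zr_i.$$
The number $\zeta_i$ does not depend on $\sigma_i$. So the average of $\ln|\sigma_i+\zeta_i|^2$ over this sign is $\ln(|1+\zeta_i||1-\zeta_i|)\ge\ln(1-z^2r_i^2)$. Summing over $i$ and $j$ finishes the proof. ∎

A *configuration* consists of $u>0$ and a nonincreasing sequence $(r_i)$ in $[0,1)$. Its *value* is $\bar y+\alpha(1-u)+\sum\phi(r_i)$, and its *cost* is $\chi(u)+\sum\psi(r_i)$. Every real value occurs at finite cost.

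Bounded cost confines $u$ to a compact subset of $(0,\infty)$ and gives $r_i\le\min(C/i,1-e^{-C})$. A sequence of such configurations therefore has a coordinatewise convergent subsequence. The values converge, since $\phi(r)=O(r^2)$, and the cost is lower semicontinuous by Fatou's lemma. If the costs converge to that of the limit, Scheffé's lemma gives convergence in $\ell^1$.

It follows that the minimal cost at value $y$ is attained and has compact level sets. Varying $u$ shows that it is upper semicontinuous, hence continuous.

In a minimizer, all nonzero $r_i$ are equal. Suppose that two of them, $r$ and $r'$, differ. Vary them with $(1-r)(1-r')$ fixed, which preserves the cost. The product $rr'$ ranges over an interval, whose endpoints correspond to $rr'=0$ and $r=r'$. Each $(1\pm z_jr)(1\pm z_jr')$ is a nonconstant affine function of this product. Hence $\phi(r)+\phi(r')$ is strictly convex in it, and is strictly larger at one endpoint. Moving there and shrinking the strengths restores the value at a lower cost, a contradiction. The minimal cost is thus the function $J$ of Eq. (2).

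We can now show that
$$\chi(u)+I(K)\ge J(Y(u,K)).\tag{9}$$
If $g(K)\ge0$, shrink the $r_i$ of Lemma 5 until $\sum\phi(r_i)=g(K)$, and use (8). If $g(K)<0$, use no dimers and take $u'=u-g(K)/\alpha$. Then
$$\chi(u)+I(K)-\chi(u')=\Big[I(K)-\frac{u'-u}2\Big]+\frac12\ln\frac{u'}u,\tag{10}$$
and both terms are nonnegative, the first by (8).

By (9) and Proposition 4(a), $X_L$ lies within $\varepsilon$ of the compact set $\{J\le\Lambda\}$, except with probability at most $e^{-L(\Lambda-\varepsilon)}$. This gives the large-deviation upper bound. Proposition 4(b), applied to a sum of $n$ dimers, gives the lower bound. Part (i) of the Theorem is proved.

### B. The phases

Let $(u,n,r)$ be a minimizer at $y$, and put $w=(1/u-1)/2\alpha$. Varying $u$ alone gives
$$J(y+s)\le J(y)+ws+O(s^2).\tag{11}$$
If $n\ge1$, stationarity in $r$ gives $w\,h(r)=1$, where
$$h(r)=\frac{\phi'(r)}{\psi'(r)}={\sum}'\Big[2-\frac{1-z_j}{1-z_jr}-\frac{1+z_j}{1+z_jr}\Big].$$
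The function $h$ is strictly concave and vanishes at $0$ and $1$. We claim that
$$0<r<r',\quad h(r)=h(r')\quad\Longrightarrow\quad\frac{\phi(r)}{\psi(r)}<\frac{\phi(r')}{\psi(r')}.\tag{12}$$
Indeed, $\phi/\psi$ is the running average of $h$ with respect to $d\psi$. Moreover, $h<h(r)$ on $(0,r)$ and $h>h(r)$ on $(r,r')$.

The ratio $\phi/\psi$ tends to zero at both ends of $(0,1)$ and equals $h$ at any maximum. By (12), its maximizer $r_*$ is unique. Using $\psi\ge\kappa\phi$ in (2) and minimizing over $u$, we find
$$J(y)\ge\chi(u_*)+\kappa(y-y_0).\tag{13}$$
Equality requires $u=u_*$, and either $n=0$ or $r=r_*$. Thus $J$ touches this line exactly at the points $y_n$, where the minimizer is unique and has $n$ dimers. In particular, $J$ is not convex, and it cannot be obtained as a Legendre transform.

For $y\le y_0$, the configuration without dimers has $u\ge u_*$. Adding dimers with total gain $s=n\phi(r)$ raises $u$ by $s/\alpha$. This costs at least $\kappa s$ and saves less than that, because $\chi'>-\alpha\kappa$ on $(u_*,\infty)$. So there are no dimers in this range.

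Next, a minimizer at $y$ is determined by its value of $u$. Two minimizers with the same $u$ share $n\phi(r)$ and $n\psi(r)$. If these are nonzero, they also share $h(r)$, and (12) forces them to coincide.

Distinct minimizers therefore have distinct slopes $w$, and by (11) they prevent $J$ from being differentiable at $y$. They also make $y$ a strict local maximum of $J(y)-w'y$, for any rational $w'$ between the two slopes. Hence there are only countably many such points.

Finally, take minimizers at points tending to $y$. Along a subsequence, they converge in $\ell^1$ to a minimizer at $y$. Their nonzero strengths stay away from zero, because $w\,h(r)=1$ and $w$ is bounded. Their number of dimers is therefore eventually that of the limit.

Thus the number of dimers is constant near any point of uniqueness, in particular near $y_n$. It differs at $y_n$ and $y_{n+1}$, so some point between them has more than one minimizer. This proves part (ii).

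For $q=2$, the constants are
$$z_1=\alpha=3-2\sqrt2,\qquad\bar y=-\frac{2-\sqrt2}4.$$
Solving for $r_*$ numerically gives
$$r_*\simeq0.719,\qquad\kappa\simeq82.8,\qquad u_*\simeq0.034,\qquad y_n\simeq0.0193+0.0153\,n.$$
So the variance of the local density falls by a factor of about thirty or more before the first dimer appears.

### C. The conditioned state

Suppose that the minimizer $(u,n,r)$ at $y$ is unique. Consider a sequence of pairs $(\tilde u,K)$, with $K$ of any size, such that
$$Y(\tilde u,K)\to y,\qquad\limsup\,[\chi(\tilde u)+I(K)]\le J(y).$$
We claim that $\tilde u\to u$ and $\sum K_{ii}^2\to0$. We also claim that the entries of $K$ tend uniformly to zero, except on $n$ disjoint pairs where $|K_{ij}|^2\to r$.

By continuity of $J$, the slack in (9) tends to zero. Along a subsequence with $g(K)<0$, both terms of (10) vanish in the limit. Hence $I(K)\to0$ and $n=0$, and the claims follow.

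Now let $g(K)\ge0$. Vanishing slack implies that $\sum b_i^2\to0$, and that the total shrinking of the $r_i$ tends to zero. By compactness, $\tilde u\to u$, and the sorted $r_i$ converge in $\ell^1$ to $n$ copies of $r$ followed by zeros. This holds for *every* choice of orderings of the indices, which we use as follows.

Placing any index first gives $b_1=K_{11}$, so $\max|K_{ii}|\to0$. Together with $|K_{ii}-b_i|\le r_i$, this yields $\sum K_{ii}^2\to0$. If $n=0$, the bound $\|v_i\|_2^2\le r_i$ finishes the argument.

If $n\ge1$, placing any pair first gives $r_2=|K_{12}|^2/(1-K_{11}^2)$. Thus every $|K_{ij}|^2$ is uniformly close to $0$ or to $r$. Call the pairs of the second kind *bonds*. They are eventually disjoint, since a site in two bonds, placed last, would have $r_i\ge2r-o(1)$.

To count the bonds, order the rows by decreasing norm. Then $\|v_i\|_2^2\le C/i$, and $r_i\le e^{2I(K)}\|v_i\|_2^2$. Unless $i$ is the later site of a bond, we also have $\|v_i\|_2^2\le i\cdot o(1)$, so $r_i\to0$ uniformly. For the later site of a bond, $r_i\ge r-o(1)$. There are therefore exactly $n$ bonds, and the claims are proved.

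Given $\varepsilon$, the claims hold to accuracy $\varepsilon/2$ for all pairs with $|Y-y|\le2\delta$ and $\chi+I\le J(y)+2\delta$, once $\delta\le\varepsilon$ is small enough. Apply Proposition 4(a) with $\Lambda=J(y)+2\delta$ and error $\delta$. The probability that $|X_L-y|<\delta$ while the structure in (iii) fails is at most $e^{-L[J(y)+\delta]}$. By part (i), the conditioning event has probability at least $e^{-LJ(y)-o(L)}$. This proves part (iii). ∎

## V. Conclusions

At half filling and for integer $q\ge2$, the order-one deviations of the bipartition-averaged Rényi entropy are governed by the variance of the local density and by a finite number of identical dimers. Because this number is an integer, the rate function has infinitely many first-order transitions. A single half-chain at $q=2$, by contrast, has two third-order ones [7].

We proved that each interval $(y_n,y_{n+1})$ contains a transition, but not that it contains only one. The von Neumann entropy is not covered: its Fourier coefficients decay as a power, too slowly for Lemma 1(c). Other fillings also remain open, as do deviations of order $L$, where one expects a finite density of interacting dimers.
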